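# A VARIANCE LAW FOR CAPACITY EXPANSION UNDER STATIONARY REVERSIBLE MARKOV DEMAND

Claude

*Autonomous unpublished manuscript*

Abstract. — *Venezia showed that riskier demand lowers the minimal expected cost of a capacity expansion program with linear costs, and he named this effect the "sequential decision factor". We ask how large it is.*

*The values of all projects with savings linear in the demand* $X_t$ *are encoded in one random variable* $Y$, *the equivalent permanent demand. Suppose that the demand is stationary, has finite variance, and is driven by a reversible Markov chain. We prove that, for every discount factor* $\beta$ *and whatever the shape of the distributions,*

$$\operatorname{Var}Y=(1-\beta)\sum_{t\ge 0}\beta^t\operatorname{Cov}(X_0,X_t).$$

*Hence the gain from a mean-preserving spread, integrated over the break-even demand of a unit project, is half the added variance of a single period. Among finite chains with positive stationary probabilities, the law characterizes reversibility. For other chains, for growing demand, and for economies of scale or a free order of projects, we obtain inequalities. For independent, identically distributed demands, the passage from* $X_0$ *to* $Y$ *is, after rescaling, Kloeckner's exotic isometry of the Wasserstein space of the line.*

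Keywords: Capacity expansion; increasing risk; optimal stopping; reversible Markov chains.

Résumé. — *Pour une demande stationnaire de variance finie, gouvernée par une chaîne de Markov réversible, nous calculons exactement la variance de la demande permanente équivalente. Nous mesurons ainsi le « facteur de décision séquentielle » de Venezia lorsque les économies sont linéaires en la demande. Pour les autres chaînes et pour une demande croissante, nous obtenons des inégalités.*

## 1. INTRODUCTION

This paper measures what a planner gains by adapting irreversible additions of capacity to an uncertain demand, rather than scheduling them in advance.

Manne [1961] studied the effect of uncertainty on expansion costs when the demand is a Wiener process. Venezia [1982] let a Markov chain of economic states determine an arbitrary demand distribution. He proved that, with linear costs, an increase in risk in the sense of Rothschild and Stiglitz [1970] lowers the minimal expected cost. His argument gives only the sign of this sequential decision factor. He also observed that risk can move convex costs in either direction, and likewise the expected time of expansion.

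Later work clarified the structure of optimal policies. Irreversible investment reduces to a family of stopping problems (*see*, e.g., Pindyck [1988], Riedel and Su [2011]), and the whole family is solved by one index process (Whittle [1980], Weber [1992], Bank and El Karoui [2004]). Bank and Baumgarten [2010] and Klimmek [2014] study this index for one-dimensional diffusions. The index depends on the entire law of the demand. The closest distribution-free result known to us concerns a decision maker with perfect foresight: Soloff, Guntuboyina and Pitman [2019] show that the best nondecreasing fit to $n$ independent copies of a standardized variable has expected squared norm $1+\frac12+\dots+\frac1n$. We know of no earlier identity of this kind for expansion decisions taken sequentially.

In Section 2 we recall the reduction to stopping problems. It replaces the demand process by one random variable $Y$, the analogue of Weber's prevailing charge observed at a geometric time.

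In Section 3 we prove the main result. For stationary demand driven by a reversible chain, the variance of $Y$ is determined by the autocovariances of the demand, although the law of $Y$ is not. This covers two-state chains, birth-and-death chains and Gaussian autoregressions of order one, with arbitrary square-integrable noise in each state. No monotonicity of the demand in the state is needed.

Thus noise which recurs in every period is worth, summed over all break-even demands, exactly what it would be worth in a one-period problem. The identity also explains both of Venezia's ambiguities in this setting. An increase in risk must delay some projects and hasten others, as measured by the expected discount factor at installation. For quadratic costs and closely and evenly spaced projects, an explicit inequality decides whether risk raises costs. Finally, for independent demands, the identity gives a probabilistic construction of the isometries discovered by Kloeckner [2010].

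In Section 4 we show that, for finite chains, no formula in means and variances can hold without reversibility. We then give bounds for arbitrary finite chains, for growing demand, and for more general systems. Section 5 contains an example.

## 2. THE MODEL

The economic states $S_0,S_1,\dots$ form a Markov chain on a standard Borel space, with transition kernel $\pi$. Given the states, the demands $X_t$ are independent, and $X_t$ has distribution function $F_i$ when $S_t=i$. Negative demands are allowed. Unless otherwise stated, $S_0$ has an invariant distribution $\rho$ and $EX_0^2<\infty$. The chain is *reversible* if $(S_0,S_1)$ and $(S_1,S_0)$ have the same law. We fix $0<\beta<1$ and put

$$\mu=EX_0,\qquad \Sigma=\sum_{t\ge0}\beta^t\operatorname{Cov}(X_0,X_t).$$

Capacity takes the values $0,1,\dots,K$ and starts at $0$. After observing $Z_t=(S_t,X_t)$, the planner may raise it from $k$ to $m$ at cost $M_{km}$, and then pays $c_m(X_t)$. Until Section 4 we assume

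$$c_k(x)=h(x)+p_k+q_kx,\qquad q_0>\dots>q_K,\qquad M_{km}=M_{0m}-M_{0k}.\tag{2.1}$$

Here $h$ is any function with $E|h(X_0)|<\infty$.

Let $W$ be the minimal expected discounted cost, and let $W^\circ$ be the minimum over schedules fixed before any observation. Put $D=W^\circ-W$. With linear costs, risk does not affect $W^\circ$, so Venezia's sequential decision factor is the increase in $D$ caused by an increase in risk.

Consider first a unit project which saves $X_t-b$ in each period after its installation. We call $b$ its *break-even demand*. Its value, and the gain from timing it sequentially, are

$$V(b)=\sup_\tau E\sum_{t\ge\tau}\beta^t(X_t-b),\qquad g(b)=V(b)-\frac{(\mu-b)^+}{1-\beta},$$

where $\tau\le\infty$ ranges over stopping times.

We work in $L^2$ of the law of $Z_0$, with inner product $\langle\cdot,\cdot\rangle$, and write $x$ for the demand coordinate. Let $P$ be the transition operator of $(Z_t)$, and let $L=I-\beta P$. The value of waiting,

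$$u_b=\sup_\tau E\Big[\sum_{t<\tau}\beta^t(b-X_t)\,\Big|\,Z_0\Big],$$

satisfies $V(b)=(\mu-b)/(1-\beta)+\langle1,u_b\rangle$. By discounted dynamic programming, it is the unique solution of

$$u_b=(\psi_b-x)^+,\qquad \psi_b=b+\beta Pu_b.\tag{2.2}$$

The critical value $\psi_b$ depends only on the economic state. The first time $\tau(b)$ at which the demand is at least $\psi_b$ is optimal. Both $u_b$ and $\psi_b$ are nondecreasing in $b$, with Lipschitz constant $1/(1-\beta)$.

Put $e_b=(x-\psi_b)^+$. From (2.2) and $\langle1,Lf\rangle=(1-\beta)\langle1,f\rangle$ we obtain

$$Lu_b=b-x+e_b,\qquad e_bu_b=0,\qquad 0\le e_b\le(x-b)^+,\qquad (1-\beta)V(b)=\langle1,e_b\rangle.\tag{2.3}$$

The function $(1-\beta)V$ is convex and lies between $(\mu-b)^+$ and $E(X_0-b)^+$. Therefore $1+(1-\beta)V'(b+)$ is the distribution function of a random variable $Y$ with mean $\mu$, and

$$(1-\beta)V(b)=E(Y-b)^+,\qquad (1-\beta)\langle1,u_b\rangle=E(b-Y)^+.\tag{2.4}$$

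We call $Y$ the *equivalent permanent demand*. Every integrable variable $\xi$ satisfies

$$\int_{-\infty}^\infty\big[E(\xi-b)^+-(E\xi-b)^+\big]\,db=\tfrac12\operatorname{Var}\xi.\tag{2.5}$$

Hence $\operatorname{Var}Y\le\operatorname{Var}X_0$. The two bounds on $V$ also show that $Y$ lies in any closed interval containing $X_0$.

Since $-E\beta^{\tau(b)}/(1-\beta)$ is a subgradient of $V$ at $b$,

$$E\beta^{\tau(b)}=\Pr(Y>b)\quad\text{for all but countably many }b.\tag{2.6}$$

The long-run cost curve of the system, apart from $h$, is

$$C(y)=\min_k\{p_k+(1-\beta)M_{0k}+q_ky\}=p_0+q_0y-\sum_{r=1}^n\delta_r(y-b_r)^+.\tag{2.7}$$

Here $b_1<\dots<b_n$ are its kinks, $\delta_r>0$, and $\sum_r\delta_r=q_0-q_K$.

PROPOSITION 2.1: *Under (2.1),*

$$(1-\beta)W=Eh(X_0)+EC(Y),\qquad D=\sum_r\delta_r\,g(b_r).$$

This is a form of the known reduction. It is proved in lemma A.1 of the appendix.

## 3. THE SIZE OF THE EFFECT OF INCREASED UNCERTAINTY

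The adjoint $P^*$ is the transition operator of the time-reversed process. We mark with a star every object constructed from that process.

PROPOSITION 3.1: *For every stationary chain,*

$$\sqrt{\operatorname{Var}Y\cdot\operatorname{Var}Y^*}\ \ge\ (1-\beta)\Sigma.\tag{3.1}$$

*If the chain is reversible, then*

$$\operatorname{Var}Y=(1-\beta)\Sigma,\qquad\text{or equivalently}\qquad\int_{-\infty}^\infty g(b)\,db=\tfrac12\Sigma.\tag{3.2}$$

*Proof:* The two forms of (3.2) are equivalent by (2.4) and (2.5). After a translation we may assume $\mu=0$, so that $\Sigma=\langle x,L^{-1}x\rangle$. Fix $\lambda>0$ and define

$$\Lambda(b)=\langle Lu_b,u^*_{\lambda b}\rangle.$$

We find the behavior of $\Lambda$ at both ends of the line, and then estimate its increments.

By (2.2), $0\le u_b\le(b-x)^++\beta Pu_b$. Hence $\|u_b\|\le\|(b-x)^+\|/(1-\beta)$, and likewise for $u^*_b$. Therefore $\Lambda(b)\to0$ as $b\to-\infty$.

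By (2.3),

$$\Lambda(b)=\big\langle b-x+e_b,\ (L^*)^{-1}(\lambda b-x+e^*_{\lambda b})\big\rangle.$$

For $b>0$, both $\|e_b\|^2$ and $b\langle1,e_b\rangle$ are at most $E[X_0^2;X_0>b]$, which tends to zero. The same holds for $e_b^*$. Since $L^{-1}1=(L^*)^{-1}1=1/(1-\beta)$ and $\langle1,x\rangle=0$, expanding the product gives

$$\Lambda(b)=\frac{\lambda b^2}{1-\beta}+\Sigma+o(1),\qquad b\to+\infty.\tag{3.3}$$

Now let $b<c$. By (2.3),

$$\begin{aligned}\Lambda(c)-\Lambda(b)&=\langle L(u_c-u_b),u^*_{\lambda c}\rangle+\langle u_b,L^*(u^*_{\lambda c}-u^*_{\lambda b})\rangle\\&=(c-b)\big[\langle1,u^*_{\lambda c}\rangle+\lambda\langle1,u_b\rangle\big]-\varepsilon(b,c),\end{aligned}\tag{3.4}$$

where

$$\varepsilon(b,c)=\langle e_b-e_c,u^*_{\lambda c}\rangle+\langle u_b,e^*_{\lambda b}-e^*_{\lambda c}\rangle.$$

This term is nonnegative because $e_b$ and $e_b^*$ are nonincreasing in $b$. Sum (3.4) over a partition of $[B_0,B]$, let the mesh tend to zero, and then let $B_0\to-\infty$. Using (2.4), we get

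$$\begin{aligned}\Lambda(B)&\le\int_{-\infty}^B\big[\langle1,u^*_{\lambda b}\rangle+\lambda\langle1,u_b\rangle\big]\,db\\&=\frac{\lambda^{-1}E\big[((\lambda B-Y^*)^+)^2\big]+\lambda E\big[((B-Y)^+)^2\big]}{2(1-\beta)}\\&=\frac{\lambda B^2}{1-\beta}+\frac{\lambda^{-1}\operatorname{Var}Y^*+\lambda\operatorname{Var}Y}{2(1-\beta)}+o(1),\qquad B\to+\infty.\end{aligned}\tag{3.5}$$

Comparing with (3.3) and taking the infimum over $\lambda$ proves (3.1).

If $(S_t)$ is reversible, so is $(Z_t)$, and the stars may be dropped. Take $\lambda=1$. We have $e_bu_b=e_cu_c=0$, and also $e_cu_b=0$ because $0\le e_c\le e_b$. Therefore

$$\varepsilon(b,c)=\langle e_b,u_c\rangle=\langle e_b-e_c,u_c-u_b\rangle\le\frac{(c-b)^2}{(1-\beta)^2}.$$

The sum of these terms vanishes with the mesh. Thus (3.5) is an equality, and (3.2) follows from (3.3).

Q.E.D.

Now replace each $F_i$ by a distribution $\tilde F_i$ with the same mean, keeping the variance of the demand finite. We mark the new quantities with a tilde and put $\Delta=\operatorname{Var}\tilde X_0-\operatorname{Var}X_0$. An increase in risk in Venezia's sense is the case where each $\tilde F_i$ is a mean-preserving spread of $F_i$.

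PROPOSITION 3.2: *Let the chain be stationary and reversible, and assume (2.1).*

(a) *Let $D(\theta)$ be the value of $D$ for the demand $X_t+\theta$. Then*

$$\int D(\theta)\,d\theta=\tfrac12(q_0-q_K)\Sigma,\qquad\int[\tilde D(\theta)-D(\theta)]\,d\theta=\tfrac12(q_0-q_K)\Delta.$$

(b) *The change in timing $d(b)=E\beta^{\tilde\tau(b)}-E\beta^{\tau(b)}$ satisfies*

$$\int d(b)\,db=0,\qquad\int b\,d(b)\,db=\tfrac12(1-\beta)\Delta.$$

(c) *Suppose that $h(x)=ax^2/2$, that $b_{r+1}-b_r=\eta$ and $\delta_r=\kappa\eta$ for all $r$, and that both demands lie in $[b_1,b_n]$. Then*

$$\Big|\tilde W-W-\frac\Delta2\Big(\frac a{1-\beta}-\kappa\Big)\Big|\le\frac{\kappa\eta^2}{8(1-\beta)}.$$

*Proof:* For $t\ge1$, $\operatorname{Cov}(X_0,X_t)$ depends on the $F_i$ only through their means. Hence $\tilde\Sigma=\Sigma+\Delta$.

Part (a) follows from $D(\theta)=\sum_r\delta_rg(b_r-\theta)$ and (3.2).

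By (2.6), the integrals in (b) equal $E\tilde Y-EY$ and $\frac12(E\tilde Y^2-EY^2)$, and (3.2) evaluates them.

In (c), $C$ differs on $[b_1,b_n]$ by an affine function from the linear interpolant of $-\kappa y^2/2$ at the points $b_r$. The interpolation error has constant sign and is at most $\kappa\eta^2/8$ in absolute value. Both $Y$ and $\tilde Y$ lie in this interval. Thus $EC(\tilde Y)-EC(Y)$ is within $\kappa\eta^2/8$ of $-\kappa(1-\beta)\Delta/2$, and proposition 2.1 completes the proof.

Q.E.D.

By (b), $d$ takes both signs whenever $\Delta>0$. So every nontrivial increase in risk delays some projects and hastens others in the discounted sense.

By (c), as $\eta\to0$, risk lowers costs if $a<(1-\beta)\kappa$ and raises them if $a>(1-\beta)\kappa$. A one-period analysis would compare $a$ with $\kappa$. The difference arises because the convexity of $h$ is paid for in every period, while the sequential gain amounts to that of one period only.

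For a single project, (3.2) and the inequality $E|Y-b|\le[E(Y-b)^2]^{1/2}$ give a dynamic form of the bound of Scarf [1958]:

$$g(b)\le\frac{\sqrt{(b-\mu)^2+(1-\beta)\Sigma}-|b-\mu|}{2(1-\beta)}.\tag{3.6}$$

Equality holds when $|Y-b|$ is constant. By the next proposition, this occurs for a suitable independent demand with any prescribed $\mu$ and $\Sigma$.

Let $\mathcal W_2$ be the space of laws on the line with finite variance. The distance between two laws is the $L^2(0,1)$ distance between their quantile functions. Kloeckner [2010, Section 5.1] constructed a flow $(\Phi^r)_{r\in\mathbb R}$ of isometries of $\mathcal W_2$ onto itself which fix the point masses. The map $\Phi^r$ sends a two-point law to the two-point law with the same mean and variance in which the odds of the lower point are multiplied by $e^{-2r}$. Gehér, Titkos and Virosztek [2020] gave an operator formula for its action on general laws.

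PROPOSITION 3.3: *Let the demands be independent with common law $F\in\mathcal W_2$. Then $\mu+(Y-\mu)/\sqrt{1-\beta}$ has law $\Phi^r(F)$, where $e^{-2r}=1-\beta$.*

*Proof:* By (2.2), $\psi_b$ is the root of $\ell(\psi_b)=b$, where $\ell(y)=y-\beta E(y-X_0)^+$ is strictly increasing. (This is the "bad news principle" of Bernanke [1983].) Let $N$ be independent of the demands, with $\Pr(N\ge t)=\beta^t$. Then

$$E\beta^{\tau(b)}=\Pr(\tau(b)\le N)=\Pr\big(\ell(\max_{t\le N}X_t)\ge b\big).$$

Let $Q$ be the quantile function of $F$, and let $\zeta$ be the maximum of $N+1$ independent uniform variables. By (2.6), $Y$ has the law of $\ell(Q(\zeta))$. Moreover,

$$\Pr(\zeta\le s)=\frac{(1-\beta)s}{1-\beta s},\qquad\ell(Q(s))=(1-\beta s)Q(s)+\beta\int_0^sQ.\tag{3.7}$$

The last expression is nondecreasing in $s$ and linear in $Q$. Hence the quantile function $\Theta Q$ of $\mu+(Y-\mu)/\sqrt{1-\beta}$ is additive in $Q$.

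By (3.2), $\|\Theta Q\|=\|Q\|$. Applying this to $Q_1$, $Q_2$ and $Q_1+Q_2$ shows that $\Theta$ preserves inner products, and therefore distances.

By (3.7), $\Theta$ maps two-point laws to two-point laws and multiplies the odds of the lower point by $1-\beta$. It also preserves mean and variance. Thus $\Phi^{-r}\Theta$ preserves distances and fixes the quantile functions $0$ and $1_{(s,1)}$. It consequently preserves $\int_s^1Q$ for every $s$, and so it is the identity.

Q.E.D.

## 4. THE CASES OF NONREVERSIBLE CHAINS, GROWING DEMAND AND GENERAL SYSTEMS

In propositions 4.1–4.3 the chain is finite. Let $X^i$ have law $F_i$, put $G_i(y)=E(y-X^i)^+$, and let $U_i(b)$ be the expected value of waiting given $S_0=i$. Writing $\psi_i=\psi_i(b)$ for the critical value in state $i$, equation (2.2) becomes

$$U_i=G_i(\psi_i),\qquad\psi_i=b+\beta\sum_j\pi_{ij}U_j.\tag{4.1}$$

Each $G_i$ is nondecreasing and 1-Lipschitz, so $U$ is the fixed point of a monotone contraction.

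We first show that reversibility cannot be dispensed with.

PROPOSITION 4.1: *Suppose that all $\rho_i>0$ and that the chain is not reversible. Then there are two families of nonnegative, finitely supported demand distributions, with the same mean and variance in each state, for which $\operatorname{Var}Y\ne\operatorname{Var}\tilde Y$.*

*Proof:* Number the states so that $\omega=\rho_1\pi_{12}-\rho_2\pi_{21}\ne0$. Let $X^1$ equal $0$ or $5$ with probabilities $4/5$ and $1/5$. Let $\tilde X^1$ equal $-1$ or $3$ with equal probabilities. Both have mean 1 and variance 4. In both families, let the demand be $0$ in state 2 and $6/(1-\beta)$ in all remaining states. Adding 1 to every demand at the end will make them nonnegative.

For $b\ge5$ we have $\psi_1\ge5$, where $G_1=\tilde G_1$. Hence $U=\tilde U$ there, by uniqueness in (4.1). For $b\le5$, every $U_j$ is at most $6/(1-\beta)$, so $\psi_j<6/(1-\beta)$, and thus $U_j=0$ for $j>2$. For $b\le-1$ all the $U_j$ vanish. These two statements hold for both families. By (2.4) and (2.5), it suffices to show that

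$$\int_{-\infty}^5(\rho_1U_1+\rho_2U_2)\,db$$

differs between the families.

Put $R_i(y)=\frac12E[((y-X^i)^+)^2]$, so that $dR_i(\psi_i)=U_i\,d\psi_i$. At $b=5$, the quantities $U_i$ and $R_i(\psi_i)$ are the same for both families. Write $\simeq$ for equality up to a function of these quantities, and put $J=\int_{-\infty}^5U_1\,dU_2$. Integrating

$$dR_i(\psi_i)=U_i\,(db+\beta\pi_{i1}\,dU_1+\beta\pi_{i2}\,dU_2),\qquad i=1,2,$$

gives $\int U_1\,db\simeq-\beta\pi_{12}J$ and $\int U_2\,db\simeq\beta\pi_{21}J$. The integral in question is therefore $\simeq-\beta\omega J$, and it remains to show that $J\ne\tilde J$.

Let $b_0\le0$ be the root of $\psi_2(b)=0$. Then $U_2=0$ below $b_0$ and $U_2=\psi_2$ above it. On $[b_0,5]$, subtracting the equations for $\psi_1$ and $\psi_2$ gives $\psi_1=\alpha U_2+\gamma U_1$, where

$$\alpha=1+\beta(\pi_{12}-\pi_{22})>0,\qquad\gamma=\beta(\pi_{11}-\pi_{21})<1.$$

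Integrating $U_1\,d\psi_1$ over this interval yields

$$\alpha J\simeq-\big[R_1(\psi_1)-\tfrac\gamma2U_1^2\big]_{b=b_0}.$$

In the first family all demands are nonnegative. Hence $U(0)=0$ and $b_0=0$, and the bracket is zero.

In the second family $\tilde U_1(b_0)>0$. Otherwise $\tilde\psi_1(b_0)=0$, which would give $\tilde U_1(b_0)=\tilde G_1(0)=1/2$. By Jensen's inequality, the bracket is at least $(1-\gamma)\tilde U_1(b_0)^2/2>0$.

Q.E.D.

Nevertheless, the integrated gain from added risk stays bounded as $\beta\to1$, for every finite chain and every initial state. Each state contributes its added variance at most once, however often it is visited.

PROPOSITION 4.2: *Let the chain be any finite chain started at a state $j$, and let $V_j(b)$ be the value of the unit project. Let each $\tilde F_i$ be a mean-preserving spread of $F_i$, with finite variances differing by $\Delta_i$. If $T_i=\min\{t\ge0:S_t=i\}$, then*

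$$0\le\int[\tilde V_j(b)-V_j(b)]\,db\le\tfrac12\sum_iE_j[\beta^{T_i}]\,\Delta_i.$$

*Proof:* The means are unchanged, so $\tilde V_j-V_j=\tilde U_j-U_j$. By changing one state at a time, we may assume that only $F_i$ changes. Since $\tilde G_i\ge G_i$, we have $\tilde U\ge U$.

For $l\ne i$, (4.1) gives $\tilde U_l-U_l\le\beta\sum_m\pi_{lm}(\tilde U_m-U_m)$. Iterating until the chain reaches $i$, we obtain

$$\tilde U_j-U_j\le E_j[\beta^{T_i}]\,(\tilde U_i-U_i).$$

It remains to prove that $\int(\tilde U_i-U_i)\,db\le\Delta_i/2$.

Let $z(b,w)$ be the solution of

$$z_i=w,\qquad z_l=G_l\Big(b+\beta\sum_m\pi_{lm}z_m\Big)\quad(l\ne i).$$

It is nondecreasing in $b$ and does not involve $F_i$. By uniqueness, $U=z(b,U_i)$ and $\tilde U=z(b,\tilde U_i)$.

The functions $U_i$ and $G_i$ are convex and nondecreasing, with limits $0$ and $\infty$. They therefore take each value $w>0$ at unique points $b(w)$ and $y(w)$. By (4.1),

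$$y(w)=b(w)+\beta\sum_m\pi_{im}z_m(b(w),w).$$

The same relation, with the same $z$, links $\tilde y(w)$ and $\tilde b(w)$. Since $\tilde b(w)\le b(w)$, it follows that

$$b(w)-\tilde b(w)\le y(w)-\tilde y(w).$$

Integrate over $w>0$. The left side gives the area between the graphs of $\tilde U_i$ and $U_i$. The right side gives the area between those of $\tilde G_i$ and $G_i$, which is $\Delta_i/2$ by (2.5).

Q.E.D.

We next allow growth in Venezia's sense. The demand at time $t$ in state $i$ has distribution function $F_{it}$, with $F_{it}\ge F_{i,t+1}$ and uniformly bounded second moments. Let $\mu_t=EX_t$, and let $\Sigma_t$ be the value of $\Sigma$ for the stationary demand *frozen* at the distributions $F_{it}$. Since $\mu_t$ is nondecreasing, the gain over the best fixed date is now

$$g(b)=V(b)-\sum_t\beta^t(\mu_t-b)^+.$$

PROPOSITION 4.3: *For growing demand driven by a finite stationary reversible chain,*

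$$(1-\beta)\sum_t\beta^t\Sigma_t\ \le\ 2\int g(b)\,db\ \le\ \sum_t\beta^t\operatorname{Var}X_t.$$

*The lower bound is attained when there is no growth, and the upper bound when $X_t\le X_{t+1}$ almost surely for all $t$.*

*Proof:* The recursion is now $U_{it}=G_{it}(\psi_{it})$, with $\psi_{it}=b+\beta\sum_j\pi_{ij}U_{j,t+1}$. The expected value of the project starting at time $t$ is

$$V^{(t)}=\sum_{s\ge t}\beta^{s-t}(\mu_s-b)+\sum_i\rho_iU_{it}.$$

Since $\rho$ is invariant,

$$V^{(t)}-\beta V^{(t+1)}=\sum_i\rho_iE(X^i_t-\psi_{it})^+.$$

We have $G_{is}\le G_{it}$ for $s\ge t$. By successive approximations, $\psi_{it}$ is therefore at most the critical value of the demand frozen at time $t$. It is also at least $b$. If $Y_t$ is the equivalent permanent demand of the frozen problem, (2.3) and (2.4) give

$$E(Y_t-b)^+\le V^{(t)}-\beta V^{(t+1)}\le E(X_t-b)^+.$$

Subtract $(\mu_t-b)^+$, multiply by $\beta^t$, sum over $t$, and integrate using (2.5) and (3.2). This proves the bounds.

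Without growth, the lower bound is (3.2). If the demand never falls, installing as soon as $X_t\ge b$ earns $\sum_t\beta^tE(X_t-b)^+$, which gives the upper bound.

Q.E.D.

Finally, return to stationary demand, and allow a free order of projects and economies of scale. A capacity is now a set $A$ of projects, taken from a finite family which contains the initial capacity $\emptyset$. We assume $c_A(x)=h(x)+p_A+q_Ax$, $M_{AA}=0$, and

$$q_B<q_A,\qquad M_{\emptyset B}\le M_{\emptyset A}+M_{AB}\qquad\text{whenever }A\subsetneq B.\tag{4.2}$$

PROPOSITION 4.4: *Under (4.2), for stationary demand driven by a reversible chain,*

$$\int D(\theta)\,d\theta\le\tfrac12\big(q_\emptyset-\min_Aq_A\big)\Sigma.$$

*Proof:* By lemma A.1, $0\le D(\theta)\le\sum_r\delta_rg(b_r-\theta)$, where $\sum_r\delta_r=q_\emptyset-\min_Aq_A$. Apply (3.2).

Q.E.D.

## 5. AN EXAMPLE

We use the chain and discount factor of Venezia's example: two states, $\pi_{11}=\pi_{22}=.75$, and $\beta=.9$. We take mean demands of 96 and 104, without growth, and compare three cases.

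- In case 0 the demand equals its mean in each state.
- In case 1 a noise of $\pm10$, with equal probabilities, is added in the low state.
- In case 2 the same noise is added in the high state instead.

For $t\ge1$ the autocovariance is $16(.5)^t$. Hence $\Sigma=320/11$ in case 0, and $\Sigma=320/11+50=870/11$ in cases 1 and 2.

### RESULTS

The system (4.1) is piecewise linear and can be solved exactly. Table I gives the resulting laws of $Y$. Those of cases 1 and 2 have no point in common, yet their variances agree, as (3.2) requires.

TABLE I

*The Equivalent Permanent Demand*

| Case | Values of $Y-100$ | Probabilities | $\operatorname{Var}Y$ |
|---|---|---|---|
| 0 | $-4,\ 8/11$ | $2/13,\ 11/13$ | $32/11$ |
| 1 | $-14,\ -3/4,\ 8/11$ | $2/53,\ 80/689,\ 11/13$ | $87/11$ |
| 2 | $-6,\ -133/31,\ 19/11$ | $2/53,\ 961/4028,\ 55/76$ | $87/11$ |

Table II shows that the two kinds of noise benefit different projects, although each raises $\int g$ by $\Delta/2=25$. In case 2 the noise delays the projects with $b=95$ and $b=100$. It also leads to the installation of the project with $b=101$, which would otherwise never be built.

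TABLE II

*Gains and Timing for Selected Break-Even Demands*

| Case | $g(95)$ | $g(100)$ | $g(101)$ | $\int g$ | $E\beta^{\tau(95)}$ | $E\beta^{\tau(100)}$ | $E\beta^{\tau(101)}$ |
|---|---|---|---|---|---|---|---|
| 0 | 0 | 6.15 | 0 | 14.55 | 1 | .846 | 0 |
| 1 | 3.40 | 6.15 | 0 | 39.55 | .962 | .846 | 0 |
| 2 | .38 | 12.50 | 5.26 | 39.55 | .962 | .724 | .724 |

## APPENDIX

LEMMA A.1: *Let the demand be stationary and assume (4.2). Define $C$, $b_r$ and $\delta_r$ as in (2.7), with the minimum taken over all capacities. Then*

$$(1-\beta)W^\circ=Eh(X_0)+C(\mu),\qquad(1-\beta)W\ge Eh(X_0)+EC(Y),$$

*and hence $D\le\sum_r\delta_rg(b_r)$. Under (2.1), both inequalities are equalities.*

*Proof:* The term $h$ does not depend on the policy, so we omit it. Put $f_A(y)=p_A+(1-\beta)M_{\emptyset A}+q_Ay$. For any policy $(A_t)$, with $A_{-1}=\emptyset$,

$$\sum_t\beta^tM_{A_{t-1}A_t}=(1-\beta)\sum_t\beta^t\sum_{s\le t}M_{A_{s-1}A_s}\ge(1-\beta)\sum_t\beta^tM_{\emptyset A_t}.$$

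Its cost is therefore at least $E\sum_t\beta^tf_{A_t}(X_t)$, with equality under (2.1).

For a fixed schedule this is at least $C(\mu)/(1-\beta)$. Installing a minimizer of $f_A(\mu)$ at time 0 attains that value, which proves the formula for $W^\circ$.

For each $A$, write $q_\emptyset-q_A=\sum_r\delta_rw_r(A)$, where

$$w_r(A)=\min\Big\{1,\ \delta_r^{-1}\Big(q_\emptyset-q_A-\sum_{s<r}\delta_s\Big)^+\Big\}.$$

The sequence $(w_r(A))_r$ consists of ones, then at most one fraction, then zeros. Hence the line $p_\emptyset+q_\emptyset y-\sum_r\delta_rw_r(A)(y-b_r)$ touches $C$. It is parallel to $f_A$, and $f_A\ge C$, so

$$f_A(y)\ge p_\emptyset+q_\emptyset y-\sum_r\delta_rw_r(A)(y-b_r)\quad\text{for all }y.\tag{A.1}$$

The process $w_r(A_t)$ is adapted, nondecreasing and $[0,1]$-valued. It is the average over $s\in(0,1)$ of the indicators $1\{t\ge\tau_s\}$, where $\tau_s$ is the first time it exceeds $s$. Consequently

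$$E\sum_t\beta^tw_r(A_t)(X_t-b_r)\le V(b_r).\tag{A.2}$$

Together with (2.4), the inequalities (A.1) and (A.2) give the bound on $W$.

Under (2.1), the successive linear pieces of $C$ belong to capacities $0=k_0<k_1<\dots<k_n=K$, for which (A.1) is an equality. Since $\psi_b$ is nondecreasing in $b$, we have $\tau(b_1)\le\dots\le\tau(b_n)$. Raising capacity to $k_r$ at time $\tau(b_r)$ is therefore feasible, and it gives equality in (A.2) for every $r$.

Q.E.D.
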